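# The Width Cost of Prediction Targets in Time-Shared Shallow Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model can be trained to output any mixture $u=kx-(1-k)n$ of data $x$ and noise $n$. For whitened data in a $d$-dimensional subspace of $\mathbb R^D$, Jin and Wang showed that a linear layer shared by all noise levels has the least uniformly weighted loss at $k^*=D/(D+d)$. They left nonlinear models open. We add $m$ hidden neurons to their layer, with unbounded weights, arbitrary activations of polynomial growth, and still no time input. For every data distribution with $\mathbb E[xx^\top]\preceq I$, the same loss is at least $(1-k)^2D^2/(4D+11m)$. For whitened Gaussian data of codimension $N$ and widths $N\ll m\ll N^2$, the least error perpendicular to the data is $(\pi/2-1+o(1))(1-k)^2N^2/m$. For these data with $1\ll d\ll D$, the optimal target moves from $x$-prediction to $v$-prediction along an explicit curve at width $m\asymp D^2/d$. Excess loss $\epsilon d$ takes $O(d)$ neurons with $x$-prediction and $\Theta(D^2/d)$ with any fixed $k<1$. With two hidden layers of width $2D$ the preference for $x$-prediction disappears, and $k^*\to1/2$.

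## 1 Introduction

Noise prediction [1], velocity prediction [2, 3] and data prediction give the same denoiser when the network is unrestricted. With finite networks they can behave very differently, and data prediction often works best in high dimension [4]. Jin and Wang [5] explained this in a solvable model. One linear layer must serve every noise level $\sigma$, while recovering the noise perpendicular to the data requires the gain $1/\sigma$. The mismatch costs a loss proportional to the codimension and leads to the optimal target $k^*=D/(D+d)$.

This explanation raises three questions. First, does it survive nonlinearity? In high dimension the noise level can be estimated from the input [6, 7], so a nonlinear network might supply the right gain cheaply. Second, does the target still matter once the network is much wider than $D$? The known nonlinear lower bounds rest on a bottleneck and vanish when there is none [8–11]. Finally, if enough capacity removes the advantage of $x$-prediction, how much is enough, and what replaces $D/(D+d)$ along the way?

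We answer these questions for time-shared networks, meaning networks that do not receive the noise level. We first prove a loss floor of order $D^2/(D+m)$ for a linear layer plus $m$ hidden neurons (Theorem 3.1). It holds for all data whose second-moment matrix has bounded operator norm. For $m=0$ it reproduces the perpendicular contribution of [5] exactly.

For whitened Gaussian data on a subspace, we then find the sharp constant $\pi/2-1$ in this floor (Theorem 3.2). Sign neurons attain it. No choice of activations or weights improves it, even when the noise level varies only over a short fixed interval.

For the same data with $1\ll d\ll D$, this gives the optimal target at every width, up to an additive $o(1)$. Under the objective of [5], their formula holds with $D$ replaced by
$$D_{\rm eff}=d+\frac{2(\pi-2)}{4-\pi}\cdot\frac{D^2}{D+m}$$
(Theorem 3.3). Their conclusion $k^*\to1$ therefore extends to one hidden layer exactly when $m=o(D^2/d)$. It does not extend to two hidden layers of width $2D$ (Theorem 4.1).

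## 2 Related Work

**Prediction Targets and Network Width.** Zheng et al. [8] derive a loss floor from a low-rank output. Kang et al. [9] and Kim [10] derive floors from a linear input bottleneck, and Endo and Kobayashi [11] from a low-rank Jacobian. These bounds allow depth and time conditioning, but they vanish at width $D$. The finer analysis in [9] treats each noise level separately, saturates at twice the dimension, and leaves parameter sharing open. Sharing is analyzed for linear maps in [5, 11]. Our bounds concern sharing in nonlinear networks and remain sharp up to width $o(D^2)$. The first-order term in our proofs is the gain deficit of [11].

**Denoising Without Noise Conditioning.** Sun et al. [12] found that many diffusion models work without a time input. Kadkhodaie et al. [6] and Sahraee-Ardakan et al. [7] show that, for low-dimensional data, the optimal such denoiser infers the noise level. We count the neurons needed to use that information.

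**Approximation by Shallow Networks.** The closest technical result is due to Shevchenko et al. [13]. They find the optimal error of a two-layer autoencoder for a Gaussian of known scale, with a prescribed odd activation. For the sign activation in dimension $N<m$, their lower bound is $c_0N^2/(m+c_0N)$ with $c_0=\pi/2-1$, and it is asymptotically attained. The constant for sign networks is thus theirs. At a known scale, however, linear neurons have zero error. We prove the converse that applies when the scale varies: no collection of neurons beats sign neurons to leading order.

The link between neurons and low-rank Hermite tensors is standard [14], and Bruna [15] uses flattenings of these tensors for depth separation. Radial functions are a classical source of such separations [16–18]. Our new step is to express the change of gain across noise levels as a trace of these flattenings. The test-function argument in Appendix B is modeled on the van Trees inequality [19].

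## 3 Theoretical Analysis of Time-Shared Networks

We use the flow matching process, indexed by the noise level $\sigma\in(0,1)$:
$$z_\sigma=\alpha x+\sigma n,\qquad \alpha=1-\sigma,\qquad u=\varphi(\sigma)x+\psi(\sigma)n .$$
Here $n\sim\mathcal N(0,I_D)$ is independent of $x$. The *$k$-target* has $\varphi=k$ and $\psi=-(1-k)$ with $k\in[0,1]$. Up to scale, $k=0,\frac12,1$ give $\varepsilon$-, $v$- and $x$-prediction. We write $a\ll b$ for $a/b\to0$.

### 3.1 Problem Definition

Let $\mathcal G_M$ be the class of maps
$$f(z)=Wz+c+\sum_i b_i\,g_i(A_iz),\qquad A_i\in\mathbb R^{p_i\times D},\quad \sum_ip_i\le M. \tag{1}$$
The matrices $W,A_i$ and the vectors $c,b_i\in\mathbb R^D$ are arbitrary. Each $g_i:\mathbb R^{p_i}\to\mathbb R$ is any Borel function of polynomial growth, so biases are included.

Our main class is $\mathcal F_m\subseteq\mathcal G_m$, in which every $p_i=1$. It consists of the networks with one hidden layer of width $m$ and a free linear skip connection. The model of [5] is $\mathcal F_0$ with $c=0$.

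For an integrable weight $\rho\ge0$ with $\bar\rho=\int_0^1\rho>0$, and an orthogonal projection $Q$, define
$$R^Q(f)=\int_0^1\rho(\sigma)\,\mathbb E\|Q(f(z_\sigma)-u)\|^2\,d\sigma,\qquad R=R^I .$$
We drop the factor $\frac12$ used in [5]. The weight $\rho$ is the sampling density times the loss weighting. Uniform sampling with the $u$-loss gives $\rho\equiv1$. The $v$-loss multiplies the density by $(k\sigma+(1-k)\alpha)^{-2}$.

*Subspace data* means $x=P\tilde x$ with $P^\top P=I_d$, $\mathbb E[\tilde x\tilde x^\top]=I_d$ and $1\le d<D$. *Gaussian subspace data* means that, in addition, $\tilde x\sim\mathcal N(0,I_d)$.

### 3.2 A Loss Floor for General Data

The first result needs no subspace structure. It is proved in Appendix B.

**Theorem 3.1.** *Suppose $\mathbb E[xx^\top]\preceq\Lambda I$. Let $\varphi,\psi,\rho$ be continuous on $(0,1)$ with $\rho>0$, and let $Q$ have rank $N\ge1$. For every $f\in\mathcal G_M$ and every nonzero Lipschitz function $\eta$ with compact support in $(0,1)$,*
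$$R^Q(f)\ \ge\ \frac{N^2\left(\int\eta'\psi/\sigma\right)^2}{N\int\frac{\eta'^2}{\sigma^2\rho}+(6+2\Lambda)M\int\frac{\eta^2}{\sigma^4\rho}} . \tag{2}$$
*In particular, for the $k$-target with $\Lambda=1$ and $\rho\equiv1$,*
$$R^Q(f)\ \ge\ \frac{(1-k)^2N^2}{4N+11M}. \tag{3}$$

**Remark.** First, for subspace data with $Q=I-PP^\top$ and $M=0$, the right side of (3) is $(1-k)^2(D-d)/4$. This is the perpendicular contribution in [5].

Second, some $\eta$ makes (2) positive unless $\psi/\sigma$ is constant. In that exceptional case $u$ is a fixed multiple of $z_\sigma$ plus a multiple of $x$. The only targets that escape the bound are therefore $x$-prediction up to a skip connection and a rescaling.

Third, the rate has a simple source. The mean Jacobian of $Qf$ should be $(\psi/\sigma)Q$, so its trace must change with $\sigma$ at a rate of order $N$. By the heat equation, this rate is the trace of a matrix built from the nonlinear Hermite coefficients of $Qf$. The matrix has rank at most $M$, so its squared norm is at least of order $N^2/M$. These coefficients are pure error, because the target is affine in the noise.

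### 3.3 The Sharp Perpendicular Contribution

From now on we consider subspace data and set $Q=I-PP^\top$ and $N=D-d$. Since $Qu=-(1-k)Qn$, the least value of $R^Q$ over $\mathcal F_m$ is $(1-k)^2\Pi_m$, where
$$\Pi_m=\inf_{f\in\mathcal F_m}\int_0^1\rho(\sigma)\,\mathbb E\|Q(f(z_\sigma)-n)\|^2\,d\sigma .$$
A model that knows $\sigma$ can make this error zero, so all of it is the price of sharing. Write $c_0=\pi/2-1$. The next theorem is proved in Appendix C.

**Theorem 3.2.**

*(a) For all subspace data, all weights and all $m\ge N$,*
$$\Pi_m\le\bar\rho\left(1+\frac{c_0N}{\lfloor m/N\rfloor}\right).$$

*(b) For Gaussian subspace data, $\rho\equiv1$ and all $m\ge0$,*
$$\Pi_m\ge\frac{c_0N^2}{m+3N}.$$

*(c) Fix any weight $\rho$. For Gaussian subspace data, along any sequence with $N\ll m\ll N^2$,*
$$\Pi_m=(c_0\bar\rho+o(1))\,\frac{N^2}{m}.$$

**Remark.** In (c) the weight enters only through its total mass. Sampling $\sigma$ uniformly from $[0.49,0.51]$ costs as much, to leading order, as sampling it from $(0,1)$, although a single noise level costs nothing. The reason is that the gain of a good shallow network is analytic in $\sigma$, with uniform bounds. If it is correct on a short interval, it must be correct at every smaller noise level too. The $o(1)$ term depends on $\rho$.

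### 3.4 The Optimal $k$-Parameterized Target

Let $\mathcal R_m(k)=\inf_{f\in\mathcal F_m}R(f)$ for the $k$-target. This function is continuous in $k$. Let $k_m^*$ be any minimizer on $[0,1]$. The results of this subsection are proved in Appendix D.

**Theorem 3.3.** *Let $\rho\equiv1$.*

*(a) For all subspace data and all $m$,*
$$1-k_m^*\le\frac{3d\,(4N+11m)}{N^2}.$$

*(b) For Gaussian subspace data with $1\ll d\ll D$, and any sequence of widths,*
$$k_m^*=\frac{D_{\rm eff}}{D_{\rm eff}+d}+o(1),\qquad D_{\rm eff}=d+\gamma\,\frac{D^2}{D+m},\qquad\gamma=\frac{2(\pi-2)}{4-\pi}\approx2.66 .$$

When $d\le D/2$, part (a) extends the estimate $1-k^*=O(d/D)$ of [5] to all widths $m=O(D)$. Part (b) gives three regimes:

- **Below the threshold** ($m\ll D^2/d$): $k_m^*\to1$, even when $m\gg D$.
- **At the threshold** ($m\sim\lambda D^2/d$): $k_m^*\to(\lambda+\gamma)/(2\lambda+\gamma)$.
- **Above the threshold** ($m\gg D^2/d$): $k_m^*\to\frac12$, although $D/(D+d)\to1$.

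Like the criterion in [5], $k_m^*$ compares losses measured on different targets. We can instead compare each target with its own Bayes risk. For Gaussian subspace data, the least loss of any predictor that knows $\sigma$ is $dB(k)$, where
$$B(k)=\int_0^1\rho\,\frac{(k\sigma+(1-k)\alpha)^2}{q(\sigma)}\,d\sigma,\qquad q(\sigma)=(1-\sigma)^2+\sigma^2 .$$
Let $m_\epsilon(k)$ be the least $m$ with $\mathcal R_m(k)\le dB(k)+\epsilon d$.

**Corollary 3.4.** *Fix $\rho$, $\epsilon>0$ and $k<1$. For Gaussian subspace data with $1\ll d\ll D$,*
$$m_\epsilon(1)=O(d),\qquad m_\epsilon(k)=(1+o(1))\left(\frac\pi2-1\right)\bar\rho\,(1-k)^2\,\frac{D^2}{\epsilon d}.$$
*The constant in $O(d)$ depends only on $\epsilon$ and $\bar\rho$.*

The corollary covers the objective used in the image experiments of [5], namely the $v$-loss with logit-normal sampling. Without clipping, that weight is integrable for every $k$, and the Bayes risk is the same for all $k$. The separation then holds for one common objective.

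## 4 Scope of the Width Law

**Time bins.** Jin and Wang also study a model with a separate linear map on each of eight time bins. Fix any finite partition into bins, and allow a separate network in $\mathcal F_m$ on each. Apply Theorem 3.2(c) to the restriction of $\rho$ to each bin and sum. The perpendicular loss is again $(c_0\bar\rho+o(1))(1-k)^2N^2/m$. The Bayes risk still bounds the parallel loss from below, so Corollary 3.4 holds for binned networks with the same constant.

**Gated and local networks.** A layer of $m$ gated units, such as SwiGLU, lies in $\mathcal G_{2m}$. A time-shared network of any depth and polynomial growth lies in $\mathcal G_{Dp}$ if each output coordinate depends on at most $p$ input coordinates. Theorem 3.1 applies to both.

**Depth.** The floor cannot be extended to fully connected deep networks. Consider time-shared networks with two hidden layers, in which each neuron may again have its own activation.

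**Theorem 4.1.** *Fix $\rho$. For Gaussian subspace data with $1\ll d\ll D$, the infimum of $R$ over networks with two hidden layers of width $2D$ is $dB(k)+o(d)$, uniformly in $k\in[0,1]$. For $\rho\equiv1$, the optimal $k$ tends to $\frac12$.*

The proof is in Appendix E. For a fixed $k<1$, a second hidden layer thus reduces the width needed for excess loss $\epsilon d$ from $\Theta(D^2/d)$ to at most $2D$.

## 5 Conclusion and Limitation

The preference for $x$-prediction found in [5] is not an artifact of linearity. For time-shared networks on Gaussian subspace data with $1\ll d\ll D$, it persists with one hidden layer up to width of order $D^2/d$, far beyond the reach of bottleneck arguments. It ends at that width, or at width $2D$ once a second hidden layer is allowed.

**Limitations.** Our results concern the best population loss in a class. They say nothing about training dynamics or sample quality. The lower bounds do not cover networks with a continuous time input. The sharp constant requires Gaussian data, and the general floor weakens as the top eigenvalue $\Lambda$ grows, which matters for unwhitened images. The error in Theorem 3.3(b) is additive, so that theorem does not give the leading constant of $1-k_m^*$ below the threshold.

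## Appendix A. Hermite Tensors

Tensor and matrix norms are Frobenius norms unless marked otherwise. Let $\xi\sim\mathcal N(0,I_D)$ and $\zeta\sim\mathcal N(0,1)$. Let $\mathrm{He}_j$ be the probabilists' Hermite polynomials, so that $\mathbb E[\mathrm{He}_j(\zeta)^2]=j!$.

For $F:\mathbb R^D\to\mathbb R^D$ of polynomial growth, the $j$-th Hermite tensor is
$$T_j=\nabla_y^j\,\mathbb E F(y+\xi)\big|_{y=0},$$
with the output index written first. We use the following standard facts.

- Parseval's identity reads $\mathbb E\|F(\xi)\|^2=\sum_{j\ge0}\|T_j\|^2/j!$, and $T_1=\mathbb E[F(\xi)\xi^\top]$.
- If $F$ is affine, then $T_j=0$ for $j\ge2$.
- If $F(\xi)=b\,g(A\xi)$, then $T_j\in b\otimes\mathrm{row}(A)^{\otimes j}$.
- If $F(\xi)=b\,g(\langle e,\xi\rangle)$ with $\|e\|=1$, then $T_j=\mathbb E[g(\zeta)\mathrm{He}_j(\zeta)]\;b\otimes e^{\otimes j}$.

For real or complex square matrices, Cauchy–Schwarz on the singular values of $K$ gives
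$$|\operatorname{tr}(HK)|\le\|H\|_{\rm op}\sqrt{\operatorname{rank}K}\,\|K\|. \tag{4}$$

The classes $\mathcal F_m$ and $\mathcal G_M$ are closed under multiplying the output by a matrix. When bounding $R^Q$ or $\Pi_m$, we may therefore assume that $W=QW$, $c=Qc$ and $b_i=Qb_i$.

## Appendix B. Derivation of the Loss Floor in Theorem 3.1

Assume $R^Q(f)<\infty$. For fixed $\sigma$ and $x$, let $T_j=T_j(\sigma,x)$ be the Hermite tensors of $n\mapsto f(\alpha x+\sigma n)$. Put
$$\ell_1(\sigma)=\mathbb E_x\|T_1-\psi Q\|^2,\qquad \ell_2(\sigma)=\mathbb E_x\left[\tfrac12\|T_2\|^2+\tfrac16\|T_3\|^2\right].$$
Given $x$, the target $Qu$ is affine in $n$ with linear part $\psi Q$. Parseval's identity gives
$$R^Q(f)\ge\int\rho\,(\ell_1+\ell_2). \tag{5}$$

**The mean divergence.** The function $F(y,\sigma)=\mathbb Ef(y+\sigma n)$ is smooth for $\sigma>0$. It satisfies $\partial_\sigma F=\sigma\Delta_yF$ and $T_j=\sigma^j\nabla_y^jF(\alpha x,\sigma)$. Define
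$$\Gamma(\sigma,x)=(\operatorname{div}_yF)(\alpha x,\sigma)=\frac{\operatorname{tr}T_1}{\sigma}.$$
Since $T_1=QT_1$, we have $\operatorname{tr}T_1-\psi N=\langle Q,T_1-\psi Q\rangle$. Hence
$$\left|\mathbb E_x\Gamma-\frac{N\psi}{\sigma}\right|\le\frac{\sqrt{N\ell_1}}{\sigma}. \tag{6}$$

**Its rate of change.** The chain rule, with $d\alpha/d\sigma=-1$, gives
$$\partial_\sigma\Gamma=\sigma\Delta\operatorname{div}F-\langle x,\nabla\operatorname{div}F\rangle=\sigma^{-2}\sum_{a,b}S_{aabb},\qquad S=T_3-T_2\otimes x .$$
View $S$ as a $D^2\times D^2$ matrix, with rows labeled by its first and third indices and columns by its second and fourth. Its trace is $\sum_{a,b}S_{aabb}$.

By Appendix A, every column of $S$ lies in $\sum_i b_i\otimes\mathrm{row}(A_i)$. This space has dimension at most $M$ and does not depend on $x$. So $\mathbb E_xS$ has rank at most $M$.

Every square-integrable scalar random variable $X$ satisfies $\|\mathbb E[Xx]\|^2\le\Lambda\,\mathbb EX^2$. Applying this to each entry of $T_2$ gives
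$$\|\mathbb E_xS\|\le\sqrt{\mathbb E\|T_3\|^2}+\sqrt{\Lambda\,\mathbb E\|T_2\|^2}\le\sqrt{(6+2\Lambda)\ell_2}.$$
By (4), for almost every $\sigma$,
$$|\mathbb E_x\partial_\sigma\Gamma|\le\sigma^{-2}\sqrt{(6+2\Lambda)M\ell_2}. \tag{7}$$

**Integration by parts.** For each $x$ we have $\int\eta'\Gamma\,d\sigma=-\int\eta\,\partial_\sigma\Gamma\,d\sigma$. On the support of $\eta$, both $\rho$ and $\sigma$ are bounded below. By (5) and $\mathbb E\|x\|^2<\infty$, both integrands are jointly integrable in $(\sigma,x)$. Taking expectations and using (6) and (7),
$$N\left|\int\frac{\eta'\psi}{\sigma}\right|\le\int\frac{|\eta'|}{\sigma}\sqrt{N\ell_1}+\int\frac{|\eta|}{\sigma^2}\sqrt{(6+2\Lambda)M\ell_2}.$$
Cauchy–Schwarz and (5) now give (2).

For (3), take $\eta=(\sigma^2(1-\sigma)-\delta)_+$ and let $\delta\downarrow0$. By dominated convergence,
$$\int\frac{\eta'}\sigma\to\int_0^1(2-3\sigma)=\frac12,\qquad\int\frac{\eta'^2}{\sigma^2}\to\int_0^1(2-3\sigma)^2=1,\qquad\int\frac{\eta^2}{\sigma^4}\to\frac13 .$$
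The bound becomes $(1-k)^2N^2/(4N+\frac{32}3M)$, which implies (3). ∎

## Appendix C. Derivation of the Sharp Constant in Theorem 3.2

### C.1 Proof of part (a)

We use Maurey's random averaging argument. Let the columns of $U\in\mathbb R^{D\times N}$ be a uniformly random orthonormal basis of the range of $Q$, and put
$$f_U(z)=\sqrt{\pi/2}\;U\operatorname{sign}(U^\top z).$$
Write $w=Qn$. Then $f_U(z_\sigma)=f_U(w)$ for every $\sigma$. Also $\|f_U(w)\|^2=\pi N/2$ almost surely, and $\mathbb E_w\langle f_U(w),w\rangle=N$.

By orthogonal symmetry and scale invariance, $\mathbb E_Uf_U(w)=\beta w/\|w\|$ for a constant $\beta$. Pairing with $w$ gives $\beta=N/\mu_N$, where $\mu_N$ is the mean of a $\chi_N$ variable. The formula for $\mu_N$ as a ratio of gamma functions gives $\mu_N\mu_{N+1}=N$, and Jensen's inequality gives $\mu_N^2\le N$. Hence $N\le\beta^2\le N+1$, and
$$\mathbb E\left\|\beta\frac{w}{\|w\|}-w\right\|^2=\beta^2-N\le1. \tag{8}$$

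Average $L=\lfloor m/N\rfloor$ independent copies of $f_U$. The result lies in $\mathcal F_m$, and its error does not depend on $\sigma$. Its expected squared error is
$$(\beta^2-N)+\frac{\pi N/2-\beta^2}{L}\le1+\frac{c_0N}{L}.$$
Some realization does at least as well. ∎

### C.2 Comparing two noise levels

For Gaussian subspace data, $z_\sigma$ has covariance $C_\sigma=q(\sigma)(I-Q)+\sigma^2Q$. The vector $\xi=C_\sigma^{-1/2}z_\sigma$ is standard Gaussian, and $Q\xi=Qn$.

Fix $f=Qf\in\mathcal F_m$. In the rest of Appendix C, $T_j=T_j(\sigma)$ denotes the Hermite tensors of $\xi\mapsto f(C_\sigma^{1/2}\xi)$. Define
$$h(\sigma)=\operatorname{tr}T_1,\qquad\ell(\sigma)=\mathbb E\|f(z_\sigma)-Qn\|^2,\qquad\ell_*(\sigma)=\sum_{j\ge1}\frac{\|T_{2j+1}\|^2}{(2j+1)!}.$$
Since $h-N=\langle Q,T_1-Q\rangle$, Parseval's identity gives
$$\ell\ge\frac{(h-N)^2}{N}+\ell_* . \tag{9}$$

Let $\mu$ be the probability measure $r(1-r^2)^{-1/2}dr$ on $(0,1)$. Direct integration gives
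$$\int(1-r^2)^j\,d\mu=\frac1{2j+1},\qquad\int\left(\frac1r-1\right)d\mu=c_0. \tag{10}$$

The following lemma shows that the error at one noise level controls the gain at all smaller levels.

**Lemma C.1.** *For $\sigma\in(0,1)$ and $r\in(0,1]$, let $\Phi_\sigma(r)=h(r\sigma)/r-h(\sigma)$. Then*
$$\int|\Phi_\sigma|\,d\mu\le\sqrt{c_0\,m\,\ell_*(\sigma)}. \tag{11}$$
*Moreover, $\Phi_\sigma$ extends holomorphically to a connected open set $\Omega_\sigma$ with $(0,1]\subset\Omega_\sigma\subset\mathbb C\setminus\{0\}$. On each compact subset of $\Omega_\sigma$ it satisfies $|\Phi_\sigma|\le C\sqrt{m\ell_*(\sigma)}$. Neither $\Omega_\sigma$ nor $C$ depends on $f,m,d$ or $D$.*

*Proof.* **Step 1: the covariance ratio.** Let $Y(r)=C_{r\sigma}C_\sigma^{-1}-I$. Its eigenvalues are $r^2-1$ and $q(r\sigma)/q(\sigma)-1$. We claim that
$$\|Y(r)\|_{\rm op}=1-r^2\qquad(0<r\le1). \tag{12}$$
The function $q(s)/s^2=1+(1/s-1)^2$ decreases on $(0,1]$, so $q(r\sigma)\ge r^2q(\sigma)$. In the other direction,
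$$q(r\sigma)-q(\sigma)=2\sigma(1-r)(1-\sigma-r\sigma)\le2\sigma(1-\sigma)(1-r)\le q(\sigma)(1-r^2).$$
This proves (12).

**Step 2: a scalar identity.** Let $g$ be square integrable under the standard Gaussian, and let $t=\sqrt{1+\delta}$ with $|\delta|<1$. Then
$$\frac{\mathbb E[g(t\zeta)\zeta]}{t}=\sum_{j\ge0}\frac{\delta^j}{2^jj!}\,\mathbb E[g(\zeta)\mathrm{He}_{2j+1}(\zeta)]. \tag{13}$$
To see this, note that both sides are bounded linear functionals of $g$. The left side is the Gaussian inner product of $g$ with $t^{-3}y\,e^{y^2(1-t^{-2})/2}$, which is square integrable because $t^2<2$. The right side is bounded because
$$\frac{(2j+1)!}{4^j(j!)^2}\le2j+1. \tag{14}$$

It therefore suffices to check $g=\mathrm{He}_l$. Both sides vanish for even $l$. For $l=2j+1$, Gaussian integration by parts turns the left side into $(2j+1)\,\mathbb E\,\mathrm{He}_{2j}(t\zeta)$. The generating function $\mathbb E\,e^{\lambda t\zeta-\lambda^2/2}=e^{\delta\lambda^2/2}$ shows that this equals $(2j+1)!\,\delta^j/(2^jj!)$, as required.

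**Step 3: a trace formula.** Flatten $T_{2j+1}(\sigma)$ into a square matrix $K_j$, with the first $j+1$ indices labeling rows. We claim that
$$\Phi_\sigma(r)=\sum_{j\ge1}\frac{\operatorname{tr}\left[(I\otimes Y(r)^{\otimes j})K_j\right]}{2^jj!},\qquad\operatorname{rank}K_j\le m\quad(j\ge1). \tag{15}$$
Both sides of the identity are linear in $f$. The affine part of $f$ has $h(\sigma)=\sigma\operatorname{tr}W$, and it contributes zero to each side.

Now take one neuron $b\,g(\langle a,z\rangle)$ with $b=Qb$ and $a\ne0$. Put
$$s=\|C_\sigma^{1/2}a\|,\qquad e=C_\sigma^{1/2}a/s,\qquad\hat g_l=\mathbb E[g(s\zeta)\mathrm{He}_l(\zeta)].$$
Since $C_\sigma^{1/2}b=\sigma b$, we have $\langle b,e\rangle=\sigma\langle b,a\rangle/s$ and $h(\sigma)=\langle b,e\rangle\hat g_1$.

At level $r\sigma$ the preactivation has variance $s^2t^2$, where $t^2=1+\delta$ and $\delta=e^\top Y(r)e$. By (12), $|\delta|<1$. So (13) gives
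$$\frac{h(r\sigma)}r=\sigma\langle b,a\rangle\frac{\mathbb E[g(st\zeta)\zeta]}{st}=\langle b,e\rangle\sum_{j\ge0}\frac{\delta^j\hat g_{2j+1}}{2^jj!}.$$
The term $j=0$ is $h(\sigma)$. For $j\ge1$, this neuron has
$$K_j=\hat g_{2j+1}\,(b\otimes e^{\otimes j})(e^{\otimes(j+1)})^\top .$$
This matrix has rank at most one, and its trace against $I\otimes Y(r)^{\otimes j}$ is $\hat g_{2j+1}\langle b,e\rangle\delta^j$. Summing over the neurons proves (15).

**Step 4: the bounds.** By (4) and (15),
$$|\Phi_\sigma(r)|\le\sqrt m\sum_{j\ge1}\frac{\|Y(r)\|_{\rm op}^j}{2^jj!}\,\|T_{2j+1}\|. \tag{16}$$
Integrate using (12) and (10), and apply Cauchy–Schwarz:
$$\int|\Phi_\sigma|\,d\mu\le\sqrt m\sum_{j\ge1}\frac{\|T_{2j+1}\|}{2^jj!\,(2j+1)}\le\sqrt{m\ell_*}\left(\sum_{j\ge1}\frac{(2j)!}{4^j(j!)^2(2j+1)}\right)^{1/2}.$$
The last sum is $\arcsin(1)-1=c_0$. This proves (11).

Finally, $Y(r)$ is a polynomial in $r$. For complex $r$ its operator norm is $\max\{|r^2-1|,\,|q(r\sigma)/q(\sigma)-1|\}$, which does not depend on the dimensions. Let $\Omega_\sigma$ be the component of $\{r:\|Y(r)\|_{\rm op}<1\}$ that contains $(0,1]$. It excludes $0$. The termwise bound in (16), together with (14), shows that the series (15) converges locally uniformly there, with
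$$|\Phi_\sigma(r)|^2\le m\ell_*(\sigma)\sum_{j\ge1}(2j+1)\|Y(r)\|_{\rm op}^{2j}.\qquad∎$$

### C.3 Proof of part (b)

Let
$$\nu(s)=\int_s^1\frac{d\sigma}{\sqrt{\sigma^2-s^2}}=\operatorname{arccosh}(1/s).$$
The set $\{\nu>y\}$ has measure $\operatorname{sech}y$. Hence $\int_0^1\nu=\pi/2$ and $\int_0^1\nu^2=\int_0^\infty2y\operatorname{sech}y\,dy=4G$, where $G=0.9159\ldots$ is Catalan's constant. It follows that
$$\int_0^1(\nu-1)=c_0,\qquad\int_0^1(\nu-1)^2=4G-\pi+1<1.53<3c_0 .$$

The function $h$ is bounded, since $f$ has polynomial growth. The substitution $s=r\sigma$ and Fubini's theorem give
$$\int_0^1\!\!\int\Phi_\sigma\,d\mu\,d\sigma=\int_0^1(\nu-1)h .$$
Using (11), Cauchy–Schwarz and (9),
$$\begin{aligned}c_0N&=\int_0^1(\nu-1)(N-h)+\int_0^1\!\!\int\Phi_\sigma\,d\mu\,d\sigma\\&\le\sqrt{3c_0N\int\frac{(h-N)^2}{N}}+\sqrt{c_0m\int\ell_*}\ \le\ \sqrt{c_0(3N+m)\int\ell}.\end{aligned}$$
Thus $\int\ell\ge c_0N^2/(m+3N)$. ∎

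### C.4 Proof of part (c)

Part (a) gives the upper bound, because $m/N\to\infty$ and $N^2/m\to\infty$.

Suppose the lower bound fails. Then along a subsequence there are networks with
$$\frac m{N^2}\int\rho\,\ell\to A_0<c_0\bar\rho .$$
By (9), $\int\rho\,(h/N-1)^2=O(N/m)\to0$. Passing to a further subsequence, $h/N\to1$ pointwise on a set $J$ of full measure in $\{\rho>0\}$. Along this subsequence, define $A(\sigma)=\liminf m\ell(\sigma)/N^2$.

For almost every $\sigma\in J$, the set $J\cap(0,\sigma)$ has positive measure. Fix such a $\sigma$. We show that $A(\sigma)\ge c_0$. We may assume that $A(\sigma)$ is finite, and we work along a subsequence attaining it.

By Lemma C.1, the holomorphic functions $\Phi_\sigma/N$ are locally uniformly bounded on $\Omega_\sigma$. They converge to $1/r-1$ at every $r\in(0,1)$ with $r\sigma\in J$. These points form a set of positive measure, so they have an accumulation point in $\Omega_\sigma$. Vitali's theorem and the identity theorem give $\Phi_\sigma(r)/N\to1/r-1$ on all of $\Omega_\sigma$. By (10), Fatou's lemma and (11),
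$$c_0=\int\left(\frac1r-1\right)d\mu\le\liminf\int\frac{|\Phi_\sigma|}{N}\,d\mu\le\sqrt{c_0A(\sigma)}.$$

So $A\ge c_0$ almost everywhere on $\{\rho>0\}$. Fatou's lemma in $\sigma$ now gives $A_0\ge\int\rho A\ge c_0\bar\rho$, a contradiction. ∎

## Appendix D. Derivation of the Optimal Target in Theorem 3.3 and of Corollary 3.4

### D.1 Proof of Theorem 3.3(a)

Let $L(k)=\inf_{f\in\mathcal F_m}R^{I-Q}(f)$. Then $\sqrt{L(k)}$ is the $L^2$ distance from $(I-Q)u$ to a set that does not depend on $k$. The derivative of $(I-Q)u$ in $k$ is $x+(I-Q)n$, whose squared $L^2$ norm is $2d$. Hence $\sqrt L$ is $\sqrt{2d}$-Lipschitz.

The zero network gives $L(1)\le d$. Projecting the output onto the data subspace gives $\mathcal R_m(1)=L(1)$. Therefore
$$L(k_m^*)+(1-k_m^*)^2\Pi_m\le\mathcal R_m(k_m^*)\le L(1),$$
and so
$$(1-k_m^*)^2\Pi_m\le L(1)-L(k_m^*)\le2\sqrt d\cdot\sqrt{2d}\,(1-k_m^*).$$
By (3), $\Pi_m\ge N^2/(4N+11m)$. Since $2\sqrt2<3$, the claim follows. ∎

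### D.2 The parallel contribution

For Gaussian subspace data and known $\sigma$, the conditional mean of $(I-Q)u$ given $z_\sigma$ is $\omega_k(\sigma)PP^\top z_\sigma$, where
$$\omega_k(\sigma)=\frac{k\alpha-(1-k)\sigma}{q(\sigma)}.$$
Each of the $d$ coordinates has conditional variance $(k\sigma+(1-k)\alpha)^2/q(\sigma)$, while $Qu$ is determined by $z_\sigma$. This gives the Bayes risk $dB(k)$.

**Lemma D.1.** *For every $\delta>0$ there is an integer $C_\delta$ with the following property. If $N\ge C_\delta$, then for every $k\in[0,1]$ some $f\in\mathcal F_{C_\delta d}$ with $Qf=0$ satisfies*
$$\mathbb E\|f(z_\sigma)-\omega_k(\sigma)PP^\top z_\sigma\|^2\le\delta d\qquad\text{for all }\sigma\in(0,1).$$

*Proof.* By Weierstrass's theorem there are polynomials $p_0,p_1$ with $|p_k(\sigma^2)-\omega_k(\sigma)|\le\sqrt\delta/2$ on $[0,1]$ for $k=0,1$. Since $\omega_k$ is affine in $k$, the same bound holds for $p_k=(1-k)p_0+kp_1$.

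Let $V(z)$ be the mean of the squares of $L$ fixed orthonormal coordinates of $Qz$. Then $V(z_\sigma)$ has the law of $\sigma^2\chi_L^2/L$. The variable $\chi_L^2/L$ tends to $1$ in every $L^p$ with $p<\infty$. So for some $L$ depending only on $\delta$,
$$\mathbb E\big(p_k(V(z_\sigma))-p_k(\sigma^2)\big)^2\le\delta/4\qquad\text{for all }k\text{ and }\sigma.$$

Take $f(z)=p_k(V(z))\,PP^\top z$. At fixed $\sigma$, the variable $V(z_\sigma)$ is independent of $P^\top z_\sigma$, and $\mathbb E\|P^\top z_\sigma\|^2=q(\sigma)d\le d$. This gives the error bound.

Each of the $d$ coordinates of $P^\top f$ is a polynomial in $L+1$ linear forms, of degree bounded in terms of $\delta$. Powers of linear forms span the polynomials. Each coordinate therefore needs a number of neurons bounded in terms of $\delta$. ∎

We add this network to one that handles the perpendicular part. For $N\ge C_\delta$ and $m\ge C_\delta d$, this gives the upper bound in
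$$dB(k)+(1-k)^2\Pi_m\ \le\ \mathcal R_m(k)\ \le\ dB(k)+\delta\bar\rho d+(1-k)^2\Pi_{m-C_\delta d}. \tag{17}$$
The lower bound follows by minimizing the two contributions separately.

### D.3 Proof of Theorem 3.3(b)

It suffices to consider subsequences along which $D^2/(d(D+m))$ tends to a limit $\theta\in[0,\infty]$. If $\theta=\infty$, then $k_m^*\to1$ by part (a), and $D_{\rm eff}/(D_{\rm eff}+d)\to1$ as well.

Suppose $\theta<\infty$. Since $D/d\to\infty$, we have $m/D\to\infty$, and so $C_\delta d=o(m)$ for each fixed $\delta$. By Theorem 3.2(a,b) and $d\to\infty$, both $\Pi_m/d$ and $\Pi_{m-C_\delta d}/d$ tend to $c_0\theta$.

For $\rho\equiv1$, symmetry gives $\int\alpha^2/q=\int\sigma^2/q=\frac12$. Also $\int2\alpha\sigma/q=\int(1/q-1)=\pi/2-1$. Hence
$$B(k)=\tfrac12-c_1k(1-k),\qquad c_1=2-\pi/2. \tag{18}$$
Since $\delta$ is arbitrary, (17) shows that, uniformly in $k$,
$$\frac{\mathcal R_m(k)}d\to\frac12-c_1k(1-k)+c_0\theta(1-k)^2 .$$
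The limit is strictly convex, and its minimizer satisfies
$$1-k=\frac{1}{2+2c_0\theta/c_1}=\frac1{2+\gamma\theta}.$$
Thus $1-k_m^*\to1/(2+\gamma\theta)$, which is also the limit of $d/(D_{\rm eff}+d)$. ∎

### D.4 Proof of Corollary 3.4

For $k=1$, apply (17) with $\delta=\epsilon/\bar\rho$ and $m=C_\delta d$.

For $k<1$, fix $\lambda>0$ and take $m=\lfloor\lambda D^2/d\rfloor$. Then $N\ll m\ll N^2$ and $d\ll m$. Theorem 3.2(c) and (17) give
$$\frac{\mathcal R_m(k)}{d}-B(k)\to\frac{c_0\bar\rho(1-k)^2}{\lambda}.$$
This limit is below $\epsilon$ when $\lambda>c_0\bar\rho(1-k)^2/\epsilon$, and above $\epsilon$ when the inequality is reversed. Since $\mathcal R_m(k)$ is nonincreasing in $m$, the claim follows. ∎

## Appendix E. Derivation of the Two-Hidden-Layer Bound in Theorem 4.1

The Bayes risk gives the lower bound $dB(k)$.

For the upper bound, let $y_1,\dots,y_N$ be orthonormal coordinates of $Qz$. The first hidden layer outputs the $D$ coordinates of $z$ and the $N$ squares $y_a^2$. Both $y_a$ and $V=\|Qz\|^2$ are linear in these outputs.

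Using $N+1$ neurons with activation $2\sqrt{|\cdot|}$ in the second layer, the network can output
$$\beta\,\frac{2\sqrt{|V+\tau y_a|}-2\sqrt V}{\tau},\qquad a=1,\dots,N,$$
with $\beta$ as in (8). For $V>0$ this tends to $\beta y_a/\sqrt V$ as $\tau\downarrow0$. Its absolute value is at most $2\beta|y_a|/\sqrt V\le2\beta$, because $\big|\sqrt{|s|}-\sqrt V\big|\le|s-V|/\sqrt V$ for every real $s$. Multiply these outputs by $-(1-k)$ and use them as the perpendicular coordinates of $f$. By dominated convergence and (8), the perpendicular loss is at most $2\bar\rho$ for small $\tau$.

Place the $C_\delta d$ neurons of Lemma D.1 in the second layer as well. For fixed $\delta$, eventually $N\ge C_\delta$ and $N+1+C_\delta d\le2D$. The total loss is then at most
$$dB(k)+\delta\bar\rho d+2\bar\rho\qquad\text{for every }k.$$
Since $d\to\infty$ and $\delta$ is arbitrary, the infimum is $dB(k)+o(d)$, uniformly in $k$. For $\rho\equiv1$, the function $B$ in (18) has the unique minimizer $\frac12$, so the optimal $k$ tends to $\frac12$. ∎
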